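\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\osc}{osc}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathcal G}
\newcommand{\Z}{\mathbb Z}
\newcommand{\h}{\mathbf h}
\newcommand{\1}{\mathbf 1}
\newcommand{\hD}{\widehat\Delta}
\title{Multiscale Corrected Losses: Estimating Conditional Geodesic Treatment Effects at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For outcomes in a metric space, a heterogeneous treatment effect is a geodesic between two conditional Fr\'echet means, transported to a reference point. The error bound for geodesic causal forests contains the squared error of the nuisance fits, and it gives a rate in the number of effect modifiers only if the forest is assumed to find them. We improve the bound in both respects. A multiscale correction of the effect loss raises the nuisance error from the second to the fourth power, up to an approximation term. Suppose that the nuisance functions, including the covariate density, are $s$-smooth in $p$ covariates, and that the effect is $\beta$-smooth in an unknown set of $p_0$ covariates. The resulting pointwise error is of order
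\[n^{-\beta/(2\beta+p_0)}+n^{-4s/\{4s+p+p_0\min(1,2s/\beta)\}}.\]
For compositions and covariance matrices, we prove that this rate is minimax whenever $s\le\beta$, with no logarithmic gap. The lower bound holds in randomized experiments, where the second term is absent for Euclidean outcomes and is caused by curvature. Without smooth nuisance functions, the squared nuisance error is unavoidable. For that case we select the neighborhoods by comparing corrected losses and obtain a pointwise oracle inequality with exponential confidence.
\end{abstract}
\noindent\textbf{Keywords:} curvature; Fr\'echet mean; higher-order influence function; minimax rate; random object.

\section{Introduction}
The difficulty of estimating a conditional average treatment effect is now well understood for scalar outcomes. Doubly robust learners have the error of an oracle regression plus a product of nuisance errors (Kennedy, 2023). When the nuisance functions are rough, this product dominates, and higher-order influence functions (Robins et al., 2008) give better rates. Kennedy et al.\ (2024) found the pointwise minimax rate. Hou and Li (2026) established it under a uniform design and showed that rough designs can make it slower, and Liu and Neykov (2026) treated global losses. Higher-order estimators also exist for dose--response curves and general treatment models (Bonvini and Kennedy, 2022; Zhang et al., 2026).

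Less is known for random objects, such as compositions and covariance matrices. Conditional Fr\'echet means can be estimated by local regression (Petersen and M\"uller, 2019; Im and Kurisu, 2026), and Kurisu et al.\ (2024) describe a causal contrast by the geodesic between two means. Zhou (2026) transports the conditional version of this geodesic to a reference point and estimates the resulting aligned effect $\theta(x)$ by a geodesic causal forest, which minimizes a first-order corrected loss. The main result of that paper, Theorem~5.4, states that
\begin{equation}\label{eq:zhou}
d\{\widehat\theta(x),\theta(x)\}\le C\{b_n+B_n+vs_nJ+\sqrt{\zeta_n}\}
\end{equation}
with conditional probability at least $1-Cv^{-2}$. Here $b_n$ is the forest-weighted distance of the effects from $\theta(x)$, $s_n$ is the Euclidean norm of the weights, $J$ is an entropy constant, and $\zeta_n$ is an optimization tolerance. The term $B_n$ contains the squared error of the fitted outcome laws, even if the propensity score is known.

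Suppose that the nuisance functions are $s$-smooth in $p$ covariates and that the effect is $\beta$-smooth in $p_0$ of them, with $\beta\le1$. With nuisance fits at the optimal rate $n^{-s/(2s+p)}$ (Stone, 1982), the bound~\eqref{eq:zhou} is at best of order
\begin{equation}\label{eq:old}
n^{-\beta/(2\beta+p_0)}+n^{-2s/(2s+p)}.
\end{equation}
Even this requires neighborhoods that shrink in the right $p_0$ covariates, a property that Zhou (2026) assumes and does not prove. We show that the rate
\begin{equation}\label{eq:rate}
\epsilon_n=\max\bigl\{n^{-\beta/(2\beta+p_0)},\,n^{-4s/\Sigma}\bigr\},\qquad \Sigma=4s+p+p_0\min(1,2s/\beta),
\end{equation}
is attainable without that assumption, and that it is optimal in curved spaces. Whenever the second term of~\eqref{eq:old} dominates, $\epsilon_n$ is smaller by a power of $n$. The paper makes four contributions.
\begin{itemize}
\item We construct a multiscale corrected loss and prove a bound of the form~\eqref{eq:zhou} for arbitrary honest weight functions, in which the error of the preliminary fit enters to the fourth power (Theorem~\ref{thm:weights}). The differentiability this needs holds in each outcome model verified by Zhou (2026).
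\item We attain~\eqref{eq:rate} for all $s,\beta>0$, with unknown effect modifiers and without assuming any rate for the nuisance fits (Theorem~\ref{thm:upper}).
\item We prove a matching lower bound for compositions and covariance matrices when $s\le\beta$. It holds for randomized treatment and uniform covariates. We also show that the squared nuisance error cannot be removed without smoothness (Theorem~\ref{thm:lower}).
\item Under the assumptions of Zhou (2026) and a covariate density bounded above and below, we replace $b_n+s_nJ$ by its best value over a family of dyadic trees, with logarithmic dependence on the size of the family and the failure probability (Theorem~\ref{thm:select}).
\end{itemize}

Several ingredients come from earlier work. The exponent $4s/(4s+p)$ and third-order expansions for integral functionals go back to Bickel and Ritov (1988), Birg\'e and Massart (1995), and Kerkyacharian and Picard (1996). Robins et al.\ (2008) truncate products of resolutions along a hyperbola, and Koltchinskii and Li (2023) place independent estimates in the arguments of a Taylor expansion. The lower bound uses a random-sign mixture, as is customary in this literature. Comparing two bandwidths through their maximum follows Kerkyacharian et al.\ (2001), and our selection rule has the form of those of Goldenshluger and Lepski (2011) and Baraud et al.\ (2017). The new steps are a choice of resolutions suited to neighborhoods that are thin in only some covariates, an exact cancellation of moments by curvature, and a comparison of neighborhoods that uses only the triangle inequality.

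\section{Conditional geodesic treatment effects}
\subsection{Causal target and outcome spaces}
We observe independent copies of $O=(X,A,Y)$, with covariates $X\in[0,1]^p$, treatment $A\in\{0,1\}$, and outcome $Y$ in a metric space $(\M,d)$. Write $\pi_a(x)=P(A=a\mid X=x)$, and let $m_a(x)$ be the unique minimizer of $u\mapsto\E\{d^2(u,Y)\mid A=a,X=x\}$. Under consistency and unconfoundedness, this is the conditional Fr\'echet mean of the potential outcome in arm $a$. The aligned effect of Zhou (2026) is
\[\theta(x)=F_o\{m_0(x),m_1(x)\},\]
where $F_o(u,v)$ is the endpoint of the geodesic from $u$ to $v$ after it has been moved to start at a reference point $o$. In a linear space, $F_o(u,v)=o+v-u$. On a manifold, $F_o(u,v)=\operatorname{Exp}_o(\mathsf P_{u\to o}\operatorname{Log}_uv)$, where $\mathsf P$ is parallel transport. The effects lie in a known compact set $K_\theta$ that contains $o$.

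\begin{example}[Compositions]\label{ex:sphere}
Square roots of compositions with at least three parts form the nonnegative orthant $\M$ of a unit sphere, with the angular distance. We let $o$ be the uniform composition and $K_\theta$ a closed spherical ball about $o$ of radius $0<R<\pi/2$.
\end{example}

\begin{example}[Covariance matrices]\label{ex:spd}
Give the symmetric positive-definite matrices of a fixed order, at least two, the affine-invariant metric. We let $o$ be the identity, and $\M$ and $K_\theta$ closed balls about $o$ of positive radii. Here $F_o(U,V)=U^{-1/2}VU^{-1/2}$.
\end{example}

\begin{assumption}\label{ass:basic}
For some $0<c_0\le1/2$, we have $\pi_a\ge c_0$, and $X$ has a density $f$ with $c_0\le f\le1/c_0$. For some $J\ge1$, all $x$, and all $t>0$,
\[\int_0^1\bigl[1+\log N\bigl(ut,\{z\in K_\theta:d(z,\theta(x))\le t\}\bigr)\bigr]^{1/2}\,du\le J,\]
where $N(u,S)$ is the covering number of $S$ at radius $u$.
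\end{assumption}

The entropy bound is Assumption~5.3 of Zhou (2026), and it holds in both examples. Throughout, Banach-valued maps are strongly measurable and minimizers are chosen measurably. The letter $C$ denotes constants that depend only on the fixed quantities in the assumptions being used.

\subsection{The effect loss and its first-order correction}
Let $\Z$ be the space of Lipschitz functions on $K_\theta$ that vanish at $o$, normed by the Lipschitz constant. The effect loss $\T(x)\in\Z$ is
\[\T_z(x)=\tfrac12\{d^2(z,\theta(x))-d^2(o,\theta(x))\},\qquad z\in K_\theta.\]
Squaring the inequality $d(z,\theta(x))\ge|d(z,z')-d(z',\theta(x))|$ gives
\begin{equation}\label{eq:basic}
\T_z(x)-\T_{z'}(x)\ge\tfrac12d^2(z,z')-d(z,z')\,d(z',\theta(x)).
\end{equation}

Zhou (2026) fits the outcome laws and propensity scores on a separate sample. Let $\widetilde\T(X)$ be the effect loss of the fitted laws. Let $\widetilde\T^\varepsilon(O)$ be the same loss after a fraction $\varepsilon$ of the fitted law in arm $A$ has been moved to $Y$. The corrected loss is $\psi(O)=\widetilde\T(X)+\{\widetilde\T^\varepsilon(O)-\widetilde\T(X)\}/\{\varepsilon\widetilde\pi_A(X)\}$. Under Assumption~5.1 of that paper, its Proposition~5.2 gives, conditionally on the fits,
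\begin{equation}\label{eq:psi}
\E\{\|\psi(O)\|_\Z^2\mid X=x\}\le C_0^2,\qquad\|\E\{\psi(O)\mid X=x\}-\T(x)\|_\Z\le C_1\rho(x).
\end{equation}
Here $\rho=r^2+rq+\varepsilon$, where $r(x)$ is the error, in a Banach norm, of the fitted Fr\'echet risk functions and $q(x)$ is the error of the fitted propensity scores. The term $B_n$ in~\eqref{eq:zhou} is a weighted average of $\rho$.

\section{Estimators}
\subsection{A multiscale correction of the loss}\label{sec:multi}
The effect loss depends on the outcome laws through the conditional means of a feature of the outcome. For example, the feature $\varphi(y)=d^2(\cdot,y)/2$ has the Fr\'echet risk as its mean. Suppose, as Assumption~\ref{ass:smooth} will make precise, that $\varphi$ takes values in a Hilbert space $\mathbb H$ and that
\begin{equation}\label{eq:T}
\T(x)=\mathsf T\{\mu_0(x),\mu_1(x)\},\qquad\mu_a(x)=\E\{\varphi(Y)\mid A=a,X=x\},
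\end{equation}
for a known map $\mathsf T$. We collect all nuisance functions in one function with values in $(\mathbb R\times\mathbb H)^2$:
\[\xi(O)=\bigl(\1(A=a)(1,\varphi(Y))\bigr)_{a=0,1},\qquad\eta(x)=f(x)\E\{\xi(O)\mid X=x\}.\]
Then $\T(x)=\Phi\{\eta(x)\}$, where $\Phi\{(u_0,v_0),(u_1,v_1)\}=\mathsf T(v_0/u_0,v_1/u_1)$. Given a preliminary fit $\widetilde\eta$, we estimate the first three terms in the expansion of $\Phi$ about $\widetilde\eta(x)$.

Take three independent samples $\mathcal D_1,\mathcal D_2,\mathcal D_3$ whose sizes are Poisson with mean $n$; Theorem~\ref{thm:upper} returns to a fixed sample size. The dyadic cubes of side $2^{-j}$ are said to have level $j$. Let $\Pi_j(x,x')$ be the kernel of the $L^2$ projection onto functions that are polynomials of degree less than $s$ on each such cube. Let $j_0$ be the least integer with $2^{j_0p}\ge n$. For $t=1,2,3$, put
\[\hD^t_j(x)=\frac1n\sum_{i\in\mathcal D_t}\Pi_j(x,X_i)\xi(O_i)-\widetilde\eta(x)\quad(j\ge j_0),\qquad\hD^t_{j_0-1}=0.\]
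These estimates of $\eta-\widetilde\eta$ are very noisy at any one point, but they have little bias.

The tuning parameter is an integer $j_1\in[j_0,2j_0]$. Set $j_*=\lfloor(j_0+j_1)/2\rfloor$, $\kappa=1+1/(2p)$, and
\[l(j_0)=2j_1,\qquad l(j)=j_1+\lceil\kappa(j_1-j)\rceil\quad(j_0<j\le j_1).\]
Write $\Phi_k$ for the $k$th derivative of $\Phi$ at $\widetilde\eta(x)$. With $x$ suppressed, the multiscale corrected loss is
\begin{equation}\label{eq:loss}
\begin{aligned}
\widehat\T=\Phi(\widetilde\eta)+\Phi_1[\hD^1_{2j_1}]
&+\sum_{j=j_0}^{j_1}\Phi_2\bigl[\hD^1_j-\hD^1_{j-1},\ \hD^2_{l(j)}-\tfrac12\hD^2_j-\tfrac12\hD^2_{j-1}\bigr]\\
&+\Phi_3\bigl[\hD^1_{j_*},\ \hD^2_{j_*},\ \tfrac12\hD^3_{j_1}-\tfrac13\hD^3_{j_*}\bigr].
\end{aligned}
\end{equation}
The quadratic term pairs each coarse level with a fine one. Taking $\kappa$ slightly above one makes both the biases and the standard deviations geometrically summable, which avoids a logarithmic factor.

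Fix a point $x$ and a bounded weight function $w$ with $\int w=1$. For a tolerance $\zeta\ge0$, the estimate $\widehat\theta_w$ is any point of $K_\theta$ satisfying
\begin{equation}\label{eq:est}
\widehat L(\widehat\theta_w)\le\min_{z\in K_\theta}\widehat L(z)+\zeta,\qquad\widehat L(z)=\int w(x')\widehat\T_z(x')\,dx'.
\end{equation}
For an honest forest, $w$ is the average over trees of the uniform density on the leaf containing $x$.

\subsection{Selection of neighborhoods}\label{sec:select}
When the nuisance functions or the design are not smooth, we keep the loss $\psi$ and use it to choose the neighborhood. A vector $\h\in\{1,1/2,1/4,\ldots\}^p$ defines a grid of boxes with sides $h_1,\ldots,h_p$ and volume $|\h|$, which are the leaves of a dyadic tree. Let $B_\h$ be the box containing $x$, and let $\h\vee\h'$ be the coordinatewise maximum.

Fix a finite family $\G$ of grids and $0<\delta<1$. Let $k$ be the least odd integer with $k\ge\log_2(3|\G|/\delta)$. From $n\ge2k$ observations not used for the nuisance fits, form $2k$ groups of size $N=\lfloor n/(2k)\rfloor$.

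For each box $B$ of each grid, minimize $\sum_i\1(X_i\in B)\psi_z(O_i)$ over $K_\theta$ within each of the first $k$ groups. Among the $k$ minimizers, choose one whose median distance to the $k$ minimizers is smallest. This is the metric median of Nemirovsky and Yudin (1983) and Hsu and Sabato (2016). It defines a function $\widehat\theta_\h$ that is constant on the boxes of $\h$.

Two grids are compared on three boxes, through the weight
\[\nu_{\h,\h'}=\frac{\1_{B_\h}}{|\h|}+\frac{\1_{B_{\h'}}}{|\h'|}+\frac{\1_{B_{\h\vee\h'}}}{|\h\vee\h'|}.\]
Let $D(\h,\h')$ be the median, over the last $k$ groups, of
\begin{equation}\label{eq:test}
\frac1N\sum_i\nu_{\h,\h'}(X_i)\,\frac{\psi_{\widehat\theta_\h(X_i)}(O_i)-\psi_{\widehat\theta_{\h'}(X_i)}(O_i)}{d\{\widehat\theta_\h(X_i),\widehat\theta_{\h'}(X_i)\}},
\end{equation}
with $0/0=0$. Put $a_\h=6C_0(c_0N|\h|)^{-1/2}$. We report $\widehat\theta_{\widehat\h}(x)$, where
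\begin{equation}\label{eq:rule}
\widehat\h\in\operatorname*{arg\,min}_{\h\in\G}\ \max_{\h'\in\G}\{D(\h,\h')+a_\h-a_{\h'}\}.
\end{equation}

\section{Statistical theory}
\subsection{Regularity of the loss}
\begin{assumption}\label{ass:smooth}
The representation~\eqref{eq:T} holds with $\mathbb H$ separable and with $\mathsf T$ a known map from an open subset of $\mathbb H^2$ to $\Z$. For constants $M,r_0>0$ and all $a$ and $x$, we have $\E\{\|\varphi(Y)\|^2\mid A=a,X=x\}\le M^2$. On the ball of radius $r_0$ about $(\mu_0(x),\mu_1(x))$, the map $\mathsf T$ has four continuous Fr\'echet derivatives, each bounded by $M$.
\end{assumption}

This asks for more derivatives than the expansion behind~\eqref{eq:psi}, but it excludes none of the outcome models for which Zhou (2026) verifies that expansion.

\begin{proposition}\label{prop:spaces}
Assumption~\ref{ass:smooth} holds, with constants that do not depend on the outcome laws, in Examples~\ref{ex:sphere} and~\ref{ex:spd} and for outcomes in a fixed ball of a finite-dimensional Hadamard manifold. It also holds for Hilbert-valued outcomes with bounded conditional second moments, and for open books under Assumption~S13 of Zhou (2026).
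\end{proposition}

Call a Banach-valued function $(s,L)$-H\"older if its derivatives of orders $1,\ldots,\lceil s\rceil-1$ are bounded by $L$, and those of order $\lceil s\rceil-1$ are H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

\begin{assumption}\label{ass:nuis}
The functions $f\pi_a$ and $\mu_a$, $a=0,1$, are $(s,L)$-H\"older.
\end{assumption}

A known factor of $f\pi_a$ that is bounded above and below can be divided out of $\xi$, so a known design or propensity score need not be smooth.

\subsection{Pointwise estimation and convergence rates}
Define the neighborhood bias by $b(w)=\|\int w\T-\T(x)\|_\Z$. If $w\ge0$, one may use $b(w)=\int w(x')d\{\theta(x'),\theta(x)\}\,dx'$ instead. The sampling scale is
\[S(w)=\sum_{j=j_0}^{j_1}\Bigl(\frac{2^{jp}}n\Bigr)^{1/2}\sigma_{l(j)}(w),\qquad\sigma_l^2(w)=\frac{2^{lp}}n\sum_{B\text{ of level }l}\Bigl(\int_B|w|\Bigr)^2.\]
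By the Cauchy--Schwarz inequality, $\sigma_l(w)$ is nondecreasing in $l$ and at most $n^{-1/2}\|w\|_2$.

\begin{theorem}\label{thm:weights}
Under Assumptions~\ref{ass:basic}, \ref{ass:smooth}, and~\ref{ass:nuis}, there are constants $r_1,C>0$ with the following property. Let $w$ and $\widetilde\eta$ be independent of $\mathcal D_1,\mathcal D_2,\mathcal D_3$, with $\widetilde r=\sup_{x'}\|\widetilde\eta(x')-\eta(x')\|\le r_1$. Conditionally on them, for every $v\ge1$,
\begin{equation}\label{eq:main}
P\Bigl[d\{\widehat\theta_w,\theta(x)\}>C\bigl\{b(w)+\|w\|_1(\widetilde r^{\,4}+2^{-2sj_1})+vJS(w)+\sqrt\zeta\bigr\}\Bigr]\le v^{-2}.
\end{equation}
\end{theorem}

For a forest, $\|w\|_1=1$, and $b(w)$ and $n^{-1/2}\|w\|_2$ are the integral versions of $b_n$ and $s_n$. The choice $j_1=j_0$ gives $S(w)\le Cn^{-1/2}\|w\|_2$. It therefore replaces $B_n$ in~\eqref{eq:zhou} by $\widetilde r^{\,4}+n^{-2s/p}$ and changes the other terms only by constants. A larger $j_1$ removes more bias at a cost in variance.

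\begin{assumption}\label{ass:effect}
The effect depends only on the coordinates in an unknown set $\mathcal I$ of size $p_0\in\{1,\ldots,p\}$. If $\beta\le1$, then $d\{\theta(x'),\theta(x'')\}\le L\|x'-x''\|^\beta$ for all $x',x''$. If $\beta>1$, then the $\Z$-valued function $\T$ is $(\beta,L)$-H\"older.
\end{assumption}

In Examples~\ref{ex:sphere} and~\ref{ex:spd}, $\T(x)$ is a smooth function of $\theta(x)$, so the last condition follows from H\"older smoothness of $\theta$. Let $\mathcal P$ be the class of laws that satisfy Assumptions~\ref{ass:basic}, \ref{ass:smooth}, \ref{ass:nuis}, and~\ref{ass:effect} with fixed $\varphi$, $\mathsf T$, and constants.

\begin{theorem}\label{thm:upper}
For all $s,\beta>0$ and $x\in[0,1]^p$, an estimator of the form~\eqref{eq:est}, computed from $n$ observations in total, satisfies
\[\sup_{P\in\mathcal P}\E_Pd\{\widehat\theta,\theta(x)\}\le C\epsilon_n.\]
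\end{theorem}

The estimator is tuned with $s$, $\beta$, and $p_0$, and it does not use $\mathcal I$, $f$, or $\pi_a$. It attains the oracle rate $n^{-\beta/(2\beta+p_0)}$ when
\[p\le4s+p_0\{4s-\min(\beta,2s)\}/\beta,\]
whereas~\eqref{eq:old} does so only when $p\le2s+2sp_0/\beta$. Consider Lipschitz functions and two effect modifiers. The oracle rate $n^{-1/4}$ now holds up to $p=10$ instead of $p=6$, and at $p=18$ the rate improves from $n^{-1/10}$ to $n^{-1/6}$. As $p$ grows, the ratio of the two exponents tends to two.

For $p_0=p$, the rate~\eqref{eq:rate} agrees with that of Kennedy et al.\ (2024) for scalar outcomes. For $p_0<p$ and $\beta<2s$, the term $n^{-4s/(4s+p+p_0)}$ can dominate, and this regime does not occur in their model.

\subsection{Lower bounds in curved spaces}
In Examples~\ref{ex:sphere} and~\ref{ex:spd}, the effect is a smooth function of $(\mu_0,\mu_1)$ and inherits their smoothness. The natural range of indices is therefore $s\le\beta$.

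\begin{theorem}\label{thm:lower}
Consider Example~\ref{ex:sphere} or~\ref{ex:spd}, with $J$, $M$, and $r_0$ chosen to hold for all outcome laws, and with any $L>0$. There are four points of $\M$ and a constant $c>0$ with the following properties. Let $\mathcal R$ be the set of laws under which $X$ is uniform, $\pi_a\equiv1/2$, and $Y$ takes these four values.
\begin{enumerate}
\item If $s\le\beta$, then for every $x$ and $n$,
\[\inf_{\widehat\theta}\sup_{P\in\mathcal P\cap\mathcal R}\E_Pd\{\widehat\theta,\theta(x)\}\ge c\epsilon_n.\]
\item For $0<r\le1$, let $\mathcal R_r$ consist of the laws in $\mathcal R$ that have a constant effect and whose conditional outcome probabilities are all within $r$ of $1/4$. For every $n$,
\[\inf_{\widehat\theta}\sup_{P\in\mathcal R_r}\E_Pd\{\widehat\theta,\theta(x)\}\ge cr^2.\]
\end{enumerate}
\end{theorem}

Part~1 and Theorem~\ref{thm:upper} identify $\epsilon_n$ as the minimax rate. For Euclidean outcomes in the same experiment, $2(2A-1)Y$ has regression function $\theta-o$, and the oracle rate is attainable for every $s$. In these curved spaces, by contrast, randomization does not improve on the rate of an observational study with an $s$-smooth propensity score. Part~2 shows that the term $r^2$ in~\eqref{eq:psi} cannot be improved from the accuracy of the fits alone. Some condition such as Assumption~\ref{ass:nuis} is thus necessary for~\eqref{eq:main}.

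\subsection{An oracle inequality for the selected neighborhood}
Let $\osc(\h)$ be the supremum of $d\{\theta(x'),\theta(x'')\}$ over points $x',x''$ that share a box of $\h$. Let $\bar\rho$ be the largest Lebesgue average of $\rho$ over the boxes $B_{\h\vee\h'}$, with $\h,\h'\in\G$.

\begin{theorem}\label{thm:select}
Suppose that Assumption~\ref{ass:basic} and~\eqref{eq:psi} hold. Conditionally on the nuisance fits, with probability at least $1-\delta$,
\[d\{\widehat\theta_{\widehat\h}(x),\theta(x)\}\le C\min_{\h\in\G}\Bigl[\osc(\h)+J\Bigl\{\frac{\log(3|\G|/\delta)}{n|\h|}\Bigr\}^{1/2}\Bigr]+C\bar\rho.\]
The constant depends only on $c_0$, $C_0$, and $C_1$, and in particular not on $p$.
\end{theorem}

For example, suppose that $d\{\theta(x'),\theta(x'')\}\le L\sum_{i\in\mathcal I}|x'_i-x''_i|^{\beta_i}$, where $|\mathcal I|\le p_0$ and both $\mathcal I$ and the $\beta_i\in(0,1]$ are unknown. Let $\G$ contain the grids that cut at most $p_0$ coordinates and have no side below $1/n$. Then $\log(3|\G|/\delta)\le\lambda:=p_0\log(1+p\log_2n)+\log(3/\delta)$. For $\lambda\le n$, the choice $h_i\asymp\epsilon^{1/\beta_i}$ on $\mathcal I$ bounds the error by
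\[C(Lp_0+J)\epsilon+C\bar\rho,\qquad\epsilon=(\lambda/n)^{1/(2+\sum_{i\in\mathcal I}1/\beta_i)}.\]
If the $\beta_i$ equal a known $\beta$, then $\binom p{p_0}$ grids suffice and one can take $\lambda=p_0\log p+\log(3/\delta)$. This is the rate that Zhou (2026) derives from assumed localization. For scalar responses, Xu et al.\ (2026) prove pointwise adaptation of greedy trees under a sufficient impurity decrease condition. Theorem~\ref{thm:select} needs no such condition, at the cost of a search over $\G$.

\section{Discussion}
Curvature makes the aligned effect a nonlinear function of the outcome laws, so rapid variation in the baseline can imitate a small, smooth treatment effect. Randomization does not prevent this. The multiscale loss removes as much of the resulting bias as the data allow, and~\eqref{eq:rate} measures what remains.

Our estimators differ from the greedy forest, and we have not shown that greedy splits localize. We also have not studied numerical performance. The estimator in Theorem~\ref{thm:upper} uses derivatives of the mean map and known smoothness indices. Adaptation to $s$, and the exact rate in curved spaces under a rough unknown design, remain open.

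\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Baraud, Y., Birg\'e, L., and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.} 207, 425--517.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.

Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. \emph{Ann. Statist.} 23, 11--29.

Bonvini, M. and Kennedy, E. H. (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.} 39, 1608--1632.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

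Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. \emph{J. Mach. Learn. Res.} 17(18), 1--40.

Im, C. J. and Kurisu, D. (2026). Robust local Fr\'echet regression: nonasymptotic theory and minimax optimality. arXiv:2610.23757.

Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. \emph{Electron. J. Stat.} 17, 3008--3049.

Kennedy, E. H., Balakrishnan, S., Robins, J. M., and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. \emph{Ann. Statist.} 52, 793--816.

Kerkyacharian, G., Lepski, O., and Picard, D. (2001). Nonlinear estimation in anisotropic multi-index denoising. \emph{Probab. Theory Related Fields} 121, 137--170.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.} 24, 485--507.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

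Kurisu, D., Zhou, Y., Otsu, T., and M\"uller, H.-G. (2024). Geodesic causal inference. arXiv:2406.19604.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Nemirovsky, A. S. and Yudin, D. B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

Petersen, A. and M\"uller, H.-G. (2019). Fr\'echet regression for random objects with Euclidean predictors. \emph{Ann. Statist.} 47, 691--719.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

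Xu, Z., Cai, Y., and Tan, Y. S. (2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.

Zhang, Y., Liu, L., and Zhang, Z. (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.

Zhou, Y. (2026). Geodesic causal forests: learning heterogeneous treatment effects for random objects. arXiv:2611.33350.
\par\endgroup

\clearpage
\begin{center}\bfseries SUPPLEMENTARY MATERIAL\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\section{Regularity for specific outcome spaces}
\begin{proof}[Proof of Proposition~\ref{prop:spaces}]
For Hilbert-valued outcomes, take $\varphi(y)=y-o$. The map $\mathsf T_z(\mu_0,\mu_1)=\|z-o\|^2/2-\langle z-o,\mu_1-\mu_0\rangle$ is affine and continuous.

For an open book, let $\varphi$ consist of the horizontal coordinate and the folded coordinates $f_i$. Here $f_i$ is the distance from the spine, with positive sign on page $i$ and negative sign elsewhere. The cited assumption bounds the second moments, places the untreated mean on the spine, and keeps the folded moments $q_{ai}$ a fixed distance from zero. By Proposition~S15 of Zhou (2026), the loss at a point $z$ with horizontal coordinate $z_H$ is
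\[\tfrac12d^2(z,o)-z_H^\top\delta_H-\sum_i\max(q_{1i},0)f_i(z),\]
where $\delta_H$ is the difference of the horizontal means. This expression is affine on any ball in which no $q_{1i}$ changes sign.

Now let $\M$ be the spherical orthant or a closed ball in a Hadamard manifold. Let $U'$ be its open $\pi/8$-neighborhood in the ambient manifold, and let $U\subset U'$ be a thinner compact neighborhood, chosen below. Take for $\mathbb H$ a Sobolev space on $U'$ of order so high that its norm controls the $C^6$ norm on compact subsets. The map $\varphi(y)=d^2(\cdot,y)/2$ is continuous and bounded from $\M$ to $\mathbb H$, and its mean under a law is the Fr\'echet risk $Q$ of that law.

There is $c>0$ such that every such risk has a minimizer $m\in\M$ with
\[\nabla Q(m)=0,\qquad\nabla^2Q(m)\succeq cI,\qquad Q(u)-Q(m)\ge c\,d^2(u,m)\quad(u\in\M).\]
On a Hadamard manifold, this follows from strong convexity of the squared distance and convexity of balls. For the orthant, it is shown in Proposition~S10 of Zhou (2026) and its proof.

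The third derivatives of the risks are uniformly bounded, so $\nabla^2Q\succeq(3c/4)I$ on a ball about $m$ of fixed small radius. The risks are also uniformly Lipschitz. If $U$ is thin enough, the growth bound therefore keeps $Q-Q(m)$ above a fixed positive number on the part of $U$ outside that ball. Consequently, there is $r_0>0$ such that every function within $\mathbb H$-distance $r_0$ of a risk has a unique minimizer on $U$. This minimizer is interior, and the Hessian there is at least $(c/2)I$.

The map $(Q,u)\mapsto\nabla Q(u)$ is linear in $Q$ and has four bounded continuous derivatives on the relevant set. By the implicit function theorem, the same derivative bounds hold for the minimizer as a function of $Q$.

Finally, $d^2\{z,F_o(u_0,u_1)\}$ is smooth near $K_\theta\times U^2$. On the sphere this uses $d\{z,F_o(u_0,u_1)\}\le R+d(u_0,u_1)<\pi$, which holds for thin $U$. The effect loss is thus a smooth $\Z$-valued function of $(u_0,u_1)$. Its composition with the two minimizers is the required map $\mathsf T$.
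\end{proof}

\section{Supporting results and proofs of the upper bounds}
\subsection{Two lemmas}
The first lemma is the peeling argument behind Theorem~5.4 of Zhou (2026), stated for general independent summands.

\begin{lemma}\label{lem:peel}
Let $\widehat L=L_0+\sum_i\Psi_i$, where $L_0\in\Z$ is fixed and the $\Psi_i\in\Z$ are independent with $\sum_i\E\|\Psi_i\|_\Z^2\le\sigma^2$. Suppose that the entropy bound in Assumption~\ref{ass:basic} holds at $\theta\in K_\theta$ and that, for some $b\ge0$,
\[\E\{\widehat L(z)-\widehat L(\theta)\}\ge\tfrac12d^2(z,\theta)-b\,d(z,\theta),\qquad z\in K_\theta.\]
If $\widehat\theta$ minimizes $\widehat L$ up to $\zeta$, then $P\{d(\widehat\theta,\theta)>C_*(b+vJ\sigma+\sqrt\zeta)\}\le v^{-2}$ for all $v\ge1$, where $C_*$ is universal.
\end{lemma}

\begin{proof}
Let $W(z)$ be $\widehat L(z)-\widehat L(\theta)$ minus its mean. Given the $\Psi_i$, their sum with independent random signs has sub-Gaussian increments for the metric $(\sum_i\|\Psi_i\|_\Z^2)^{1/2}d$. Symmetrization and Dudley's entropy bound (van der Vaart and Wellner, 1996, Sections~2.2--2.3) give
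\[\E\sup_{d(z,\theta)\le t}W(z)^2\le CJ^2\sigma^2t^2.\]
Put $t_0=C_*(b+vJ\sigma+\sqrt\zeta)$ with $C_*\ge8$. If $t=d(\widehat\theta,\theta)>t_0$, then $t^2/2\le bt+|W(\widehat\theta)|+\zeta$ implies $|W(\widehat\theta)|\ge t^2/4$. By Markov's inequality, the event $2^it_0<t\le2^{i+1}t_0$ has probability at most $C4^{-i}(C_*v)^{-2}$. Sum over $i\ge0$ and take $C_*$ large.
\end{proof}

The second lemma is the standard property of the metric median.

\begin{lemma}\label{lem:median}
Let $k$ be odd, and let $z_1,\ldots,z_k$ be independent points of a metric space with $P\{d(z_i,z)>t\}\le v^{-2}$, where $v\ge1$. Their metric median is within $3t$ of $z$ with probability at least $1-(2/v)^k$.
\end{lemma}

\begin{proof}
A union bound over subsets shows that a majority of the points lie within $t$ of $z$, except with probability $2^kv^{-k}$. Each of these points has median distance at most $2t$. The selected point is therefore within $2t$ of a majority of the points, and the two majorities intersect.
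\end{proof}

\subsection{The multiscale loss}
We bound the bias pointwise and then write the criterion as a sum over cubes of level $j_0$. Each of these cubes holds a bounded expected number of observations, so the triangle inequality suffices within a cube.

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
We have $c_0^2\le f\pi_a\le1/c_0$ and $\|\mu_a\|\le M$. Hence, for a fixed $r_1>0$, the map $\Phi$ has four bounded derivatives on the ball of radius $2r_1$ about each $\eta(x')$. The function $\eta$ is bounded and $(s,C)$-H\"older. Write $x'\sim_jx''$ if the two points share a cube of level $j$. The kernel $\Pi_j$ reproduces polynomials of degree less than $s$, and $|\Pi_j(x',x'')|\le C2^{jp}\1(x'\sim_jx'')$. With $\Delta=\eta-\widetilde\eta$ and $\Delta_j=\E\hD^t_j$, it follows that, uniformly on $[0,1]^p$,
\begin{equation}\label{eq:approx}
\|\Delta_j-\Delta\|\le C2^{-sj},\qquad\|\Delta_j\|\le C\bar r\quad(j\ge j_0),\qquad\text{where }\bar r=\widetilde r+2^{-sj_0}.
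\end{equation}

\emph{Bias.} The three samples are independent, so the mean of~\eqref{eq:loss} is obtained by replacing each $\hD^t_j$ with $\Delta_j$. The linear term then differs from $\Phi_1[\Delta]$ by at most $C2^{-2sj_1}$.

By symmetry of $\Phi_2$ and telescoping, the mean of the quadratic term is
\[\tfrac12\Phi_2[\Delta,\Delta]-\tfrac12\Phi_2[\Delta-\Delta_{j_1},\Delta-\Delta_{j_1}]+\sum_{j=j_0}^{j_1}\Phi_2[\Delta_j-\Delta_{j-1},\Delta_{l(j)}-\Delta].\]
By~\eqref{eq:approx}, the second term and the summand with $j=j_0$ have norm at most $C2^{-2sj_1}$. A summand with $j>j_0$ has norm at most
\[C2^{-sj-sl(j)}\le C2^{-2sj_1}2^{-s(\kappa-1)(j_1-j)},\]
and these bounds sum to at most $C2^{-2sj_1}$.

With $e=\Delta-\Delta_{j_*}$, the mean of the cubic term is
\[\tfrac16\Phi_3[\Delta,\Delta,\Delta]-\tfrac12\Phi_3[\Delta_{j_*},e,e]-\tfrac16\Phi_3[e,e,e]+\tfrac12\Phi_3[\Delta_{j_*},\Delta_{j_*},\Delta_{j_1}-\Delta].\]
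The last three terms have total norm at most $C(\bar r2^{-2sj_*}+\bar r^22^{-sj_1})$. Since $2j_*\ge j_0+j_1-1$ and $2^{-sj_0}\le\bar r$, this is at most $C\bar r^22^{-sj_1}\le C(\bar r^4+2^{-2sj_1})$. Also, $\bar r^4\le C(\widetilde r^{\,4}+2^{-2sj_1})$ because $j_1\le2j_0$. The remainder in the third-order expansion of $\Phi(\eta)$ about $\widetilde\eta$ is at most $C\widetilde r^{\,4}$. Thus
\begin{equation}\label{eq:bias}
\sup_{x'}\|\E\widehat\T(x')-\T(x')\|_\Z\le C(\widetilde r^{\,4}+2^{-2sj_1}).
\end{equation}

\emph{Second moments.} For a cube $B$ of level $j_0$, put $\Psi_B=\int_Bw\{\widehat\T-\Phi(\widetilde\eta)\}$. This depends only on the observations with covariates in $B$. Under Poisson sampling, the $\Psi_B$ are therefore independent. Put $V_j=2^{jp}/n$, so that $1\le V_{j_0}\le2^p$, and define
\[M^t_j(x')=1+V_j\sum_{i\in\mathcal D_t}\|\xi(O_i)\|\1(X_i\sim_jx').\]
Then $\|\hD^t_j\|\le CM^t_j$. The formula for the second moments of Poisson sums gives
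\[\E\{M^t_j(x')M^t_j(x'')\}\le C\{1+V_j\1(x'\sim_jx'')\}.\]

Let $k\le3$ and $j_0\le l_1\le\cdots\le l_k$. By independence of the samples,
\begin{equation}\label{eq:prod}
\begin{aligned}
\sum_B\E\Bigl(\int_B|w|\prod_{t=1}^kM^t_{l_t}\Bigr)^2
&\le C\iint_{x'\sim_{j_0}x''}|w(x')w(x'')|\prod_{t=1}^k\{1+V_{l_t}\1(x'\sim_{l_t}x'')\}\,dx'dx''\\
&\le CV_{l_1}\cdots V_{l_{k-1}}\sigma_{l_k}^2(w).
\end{aligned}
\end{equation}
To obtain the second inequality, expand the product and use $V_l\iint_{x'\sim_lx''}|w(x')w(x'')|=\sigma_l^2(w)$. The constant term contributes at most $\sigma_{j_0}^2(w)$. In every other term the indicators are nested, and only the finest matters. That term equals $\sigma_l^2(w)$ at its finest level, multiplied by its remaining factors $V_{l_t}$. The bound follows because $V_l\ge1$ and $\sigma_l$ is nondecreasing. It does not depend on which sample is assigned to which level.

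Expand~\eqref{eq:loss} by multilinearity and apply~\eqref{eq:prod}. The linear term contributes at most $C\sigma_{l(j_0)}^2$. In each product from the $j$th quadratic term, the smaller level is at most $j$ and the larger is at most $l(j)$. This term contributes at most $CV_j\sigma_{l(j)}^2$. The cubic term contributes at most
\[CV_{j_*}^2\sigma_{j_1}^2\le CV_{j_0}V_{j_1}\sigma_{j_1}^2\le CV_{j_1}\sigma_{l(j_1)}^2.\]
Minkowski's inequality now gives $(\sum_B\E\|\Psi_B\|_\Z^2)^{1/2}\le CS(w)$.

\emph{Conclusion.} Write $\theta=\theta(x)$. Under either definition of $b(w)$,
\[\int w(\T_z-\T_\theta)\ge\tfrac12d^2(z,\theta)-b(w)d(z,\theta).\]
For the first definition this follows from $\T_z(x)-\T_\theta(x)=d^2(z,\theta)/2$, and for the second it follows from~\eqref{eq:basic}. Combine this inequality with~\eqref{eq:bias} and apply Lemma~\ref{lem:peel}.
\end{proof}

\subsection{The convergence rate}
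\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $K_\theta$ is bounded and constant factors in the sample size do not affect the rate, we may assume that $n$ is large and that $7n$ observations are available. Use $n$ of them for $\widetilde\eta$, and reserve $2n$ for each Poisson sample. Return $o$ if a Poisson size exceeds $2n$ or the criterion is undefined. The first event has probability at most $3/n$. Take $\zeta=0$.

\emph{Preliminary fit.} Choose $j$ with $2^j\asymp n^{1/(4s+p)}$, and divide the first sample into $k$ groups of equal size, where $k$ is the least odd integer above $2\log_2n$. In each group, average $\Pi_j(\cdot,X_i)\xi(O_i)$. On a cube of level $j$, this average is a polynomial with a fixed number of Hilbert-valued coefficients. In an orthonormal polynomial basis, each coefficient has variance at most $Ck/n$, and each basis function is bounded by $C2^{jp/2}$. With probability at least $15/16$, the polynomial is therefore within $C(2^{jp}k/n)^{1/2}$ of its mean, uniformly on the cube.

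On each cube, let $\widetilde\eta$ be the metric median of the $k$ polynomials in the supremum norm. Apply Lemma~\ref{lem:median} with $v=4$ and a union bound over at most $n$ cubes. With probability at least $1-1/n$,
\[\widetilde r\le C\{2^{-sj}+(2^{jp}k/n)^{1/2}\}\le Cn^{-s/(4s+p)}.\]
On this event the criterion is defined, $\widetilde r\le r_1$, and $\widetilde r^{\,4}\le C\epsilon_n$.

\emph{Weights.} Put $h=\epsilon_n^{1/\beta}$. For each coordinate $i$, choose an interval of length $h$ in $[0,1]$ that contains $x_i$. Let $K_i$ be the reproducing kernel at $x_i$ for polynomials of degree less than $\beta$ on that interval, extended by zero. Then $\int K_i=1$ and $|K_i|\le C/h$, and $K_i\ge0$ if $\beta\le1$. Truncating the Hoeffding decomposition of the product kernel, set
\[w(x')=\sum_{\mathcal J\subset\{1,\ldots,p\},\ |\mathcal J|\le p_0}\ \prod_{i\in\mathcal J}\{K_i(x'_i)-1\}.\]
Integration over the coordinates outside $\mathcal I$ removes every term with $\mathcal J\not\subset\mathcal I$. The remaining terms sum to $\prod_{i\in\mathcal I}K_i$. Hence $\int w=1$ and $\int w\T=\int(\prod_{i\in\mathcal I}K_i)\T$.

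The bias $b(w)$ enters the proof of Theorem~\ref{thm:weights} only through $\int w\T$, so it may be replaced by $b(\prod_{i\in\mathcal I}K_i)$. This is at most $Ch^\beta=C\epsilon_n$. For $\beta\le1$, use the second definition of the bias; for $\beta>1$, use the first definition and Taylor's formula.

Moreover, $|w|$ is at most a constant times a sum of boundedly many probability densities, each depending on at most $p_0$ coordinates and bounded by $h^{-p_0}$. The average of such a density over a cube of level $l$ is at most $\min(h^{-1},2^l)^{p_0}$. It follows that
\begin{equation}\label{eq:thin}
\|w\|_1\le C,\qquad\sigma_l^2(w)\le Cn^{-1}\min(h^{-1},2^l)^{p_0}.
\end{equation}

\emph{Resolution.} Put $\ell=n^{-2/\Sigma}$, so that $\ell^{2s}\le\epsilon_n$. Let $j_1$ be the least integer with $j_1\ge j_0$ and $2^{-j_1}\le\ell$. Since $2^{-2j_0}\le n^{-2/p}\le\ell$, we have $j_1\le2j_0$. Also $2^{-2sj_1}\le\epsilon_n$.

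It remains to bound $S(w)$. The square of its term with $j=j_0$ is at most $C/(nh^{p_0})\le C\epsilon_n^2$. There are further terms only if $j_1>j_0$, and in that case $2^{j_1}\le2/\ell$ and $\ell<n^{-1/p}$.

If $\beta\ge2s$, then~\eqref{eq:thin} and $h\ge\ell^{2s/\beta}$ give, for $j>j_0$,
\[V_j\sigma_{l(j)}^2\le C2^{-p(j_1-j)}n^{-2}\ell^{-p-2sp_0/\beta}=C2^{-p(j_1-j)}\ell^{4s}.\]

If $\beta<2s$, then $\ell<n^{-1/p}$ means that $4s+p_0<p$. Thus $p_0\le p-1$ and $p-\kappa p_0\ge1/2$. The other bound in the minimum in~\eqref{eq:thin} gives, for $j>j_0$,
\[V_j\sigma_{l(j)}^2\le Cn^{-2}2^{jp+l(j)p_0}\le Cn^{-2}\ell^{-p-p_0}2^{-(p-\kappa p_0)(j_1-j)}\le C2^{-(j_1-j)/2}\ell^{4s}.\]

In both cases $S(w)\le C\epsilon_n$. Integrating~\eqref{eq:main} over $v$ bounds the conditional mean error by $C\epsilon_n$. The exceptional events add at most $C/n$.
\end{proof}

\subsection{Selection of neighborhoods}
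The next lemma explains the three boxes in~\eqref{eq:test}. Two fits that disagree at $x$ must disagree on average over one of these boxes, even when $B_\h\cap B_{\h'}$ is too small to contain any data.

\begin{lemma}\label{lem:boxes}
If $g$ and $g'$ take values in a metric space and are constant on the boxes of $\h$ and $\h'$, respectively, then $d\{g(x),g'(x)\}\le\int\nu_{\h,\h'}\,d(g,g')$.
\end{lemma}

\begin{proof}
Let $U$ and $U'$ be independent and uniform on $B_\h$ and $B_{\h'}$. Set $U''_i=U_i$ if $h_i\ge h'_i$, and $U''_i=U'_i$ otherwise. Then $U''$ is uniform on $B_{\h\vee\h'}$. Because dyadic intervals are nested, $U''$ shares a box of $\h'$ with $U$ and a box of $\h$ with $U'$. Thus
\[g(x)=g(U),\qquad g'(U)=g'(U''),\qquad g(U'')=g(U'),\qquad g'(U')=g'(x).\]
By the triangle inequality, $d\{g(x),g'(x)\}$ is at most the sum of the values of $d(g,g')$ at $U$, $U''$, and $U'$. Take expectations.
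\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Condition on the nuisance fits. Let $\h$ attain the minimum in the theorem, and put
\[\mathcal E=\osc(\h)+\bar\rho+J(N|\h|)^{-1/2}.\]
Since $N\ge n/(4k)$, it suffices to bound the error by $C\mathcal E$.

\emph{Accuracy of the best grid.} For a box $B$ of $\h$, fix $x_B\in B$ and let $\rho_B$ be the Lebesgue average of $\rho$ over $B$. Within one group, apply Lemma~\ref{lem:peel} at $\theta(x_B)$ to $\Psi_i=\1(X_i\in B)\psi(O_i)/\{NP(X\in B)\}$. By~\eqref{eq:basic} and~\eqref{eq:psi}, its hypotheses hold with $b=\osc(\h)+C\rho_B$ and $\sigma^2=C/(N|\h|)$. Lemma~\ref{lem:median} then gives
\[d\{\widehat\theta_\h(x'),\theta(x')\}\le e(x'):=C\{\osc(\h)+\rho_B+J(N|\h|)^{-1/2}W_B\},\qquad x'\in B,\]
for variables $W_B\ge0$ with $P(W_B>v)\le(2/v)^k$ for $v\ge2$. In particular, $\E W_B^{k/2}\le2\cdot2^{k/2}$. As $k\ge3$, the inequalities of Jensen and Markov show that any fixed convex combination of the $W_B$ exceeds $8$ with probability at most $2^{1-k}$.

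Each box $B_{\h\vee\h'}$ is a union of boxes of $\h$. Except with probability $2|\G|2^{-k}$, the average of $e$ over $B_{\h\vee\h'}$ is therefore at most $C\mathcal E$ for every $\h'\in\G$. The case $\h'=\h$ gives $e(x)\le C\mathcal E$. Since $e$ is constant on the boxes of $\h$, its average over $B_{\h'}$ equals its average over $B_{\h\vee\h'}$. On this event,
\begin{equation}\label{eq:avg}
\int\nu_{\h,\h'}(e+C_1\rho)\le C\mathcal E,\qquad\h'\in\G.
\end{equation}

\emph{Comparisons.} Condition also on the first $k$ groups, and put $\Lambda(\h')=d\{\widehat\theta_\h(x),\widehat\theta_{\h'}(x)\}$. By~\eqref{eq:basic} and~\eqref{eq:psi}, the mean of~\eqref{eq:test} is at most
\[\int\nu_{\h,\h'}f\{-\tfrac12d(\widehat\theta_\h,\widehat\theta_{\h'})+e+C_1\rho\}\le-\tfrac12c_0\Lambda(\h')+C\mathcal E,\]
where the inequality uses Lemma~\ref{lem:boxes} and~\eqref{eq:avg}. We have $\|\nu_{\h,\h'}\|_2\le\frac32(|\h|^{-1/2}+|\h'|^{-1/2})$, so the standard deviation of~\eqref{eq:test} is at most $(a_\h+a_{\h'})/4$. By Chebyshev's inequality and a union bound over subsets of groups, the median exceeds the mean by more than $a_\h+a_{\h'}$ with probability at most $2^k16^{-k/2}=2^{-k}$.

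Write $\widetilde D(\h,\h')=D(\h,\h')+a_\h-a_{\h'}$, and note that $a_\h\le C\mathcal E$. With probability at least $1-3|\G|2^{-k}\ge1-\delta$, we obtain
\[\widetilde D(\h,\h')\le-\tfrac12c_0\Lambda(\h')+C\mathcal E\qquad\text{for all }\h'\in\G.\]
The function $\widetilde D$ is antisymmetric because $k$ is odd. The rule~\eqref{eq:rule} therefore gives
\[\tfrac12c_0\Lambda(\widehat\h)-C\mathcal E\le\widetilde D(\widehat\h,\h)\le\max_{\h'\in\G}\widetilde D(\h,\h')\le C\mathcal E.\]
Hence $d\{\widehat\theta_{\widehat\h}(x),\theta(x)\}\le\Lambda(\widehat\h)+e(x)\le C\mathcal E$.
\end{proof}

\section{Proof of the lower bounds}
We let both means oscillate along one geodesic, and we let the spread of the treated outcomes across that geodesic oscillate with them. Curvature couples the two oscillations. The coupling can be tuned so that the averaged outcome laws show no trace of a treatment effect.

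\subsection{A family of laws on four points}
In both examples, $\M$ contains a totally geodesic disc about $o$ of constant curvature $K\ne0$. For compositions, take a small disc in a great two-sphere, with $K=1$. For matrices, take a small disc in the set of block-diagonal matrices $\operatorname{diag}(U,I)$, where $U$ has order two and determinant one; here $K=-1/2$.

Let $\gamma$ be a unit-speed geodesic in this disc with $\gamma(0)=o$. Its velocity is parallel along it, so for small $t$ and $u$,
\begin{equation}\label{eq:shift}
F_o\{\gamma(t),\gamma(t+u)\}=\gamma(u).
\end{equation}
Fix a small $b>0$. The four points are $y_\pm=\gamma(\pm b)$ and the two points $y'_\pm$ at distance $b$ from $o$ on the perpendicular geodesic in the disc. Define
\[H(t)=\frac{\partial}{\partial t}\,\frac12d^2\{\gamma(t),y'_+\}-t.\]
This function is smooth, and it is odd by reflection symmetry. The Hessian of the squared distance in constant curvature gives
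\[H'(0)=\begin{cases}b\sqrt K\cot(b\sqrt K)-1,&K>0,\\ b\sqrt{-K}\coth(b\sqrt{-K})-1,&K<0.\end{cases}\]
In both cases $H'(0)\ne0$. This is the only consequence of curvature that we need.

For $(t,\alpha)$ near $(0,1/2)$, let $P_{t,\alpha}$ be the law with masses
\begin{equation}\label{eq:masses}
P_{t,\alpha}(y'_\pm)=\frac\alpha2,\qquad P_{t,\alpha}(y_\pm)=\frac{1-\alpha}2\pm\frac{t+\alpha H(t)}{2b}.
\end{equation}
At $\gamma(t)$, the gradient of its Fr\'echet risk is tangent to the disc. Its component perpendicular to $\gamma$ vanishes by symmetry, and its component along $\gamma$ is
\[(1-\alpha)t-\{t+\alpha H(t)\}+\alpha\{t+H(t)\}=0.\]
The risk is geodesically convex on $\M$ in both examples and has a unique minimizer. Hence $P_{t,\alpha}$ has Fr\'echet mean $\gamma(t)$.

Under the null law $P_0$, both arms have the outcome law $P_{0,1/2}$, which is uniform on the four points, and $\theta\equiv o$. We use the following form of Le Cam's argument. Let $\overline P$ be a mixture of $n$-fold product laws that all have $\theta(x)=\gamma(u)$. By the triangle inequality, the risks of any estimator under $P_0^n$ and $\overline P$ sum to at least $|u|\{1-\mathrm{TV}(P_0^n,\overline P)\}$. If $\chi^2(\overline P,P_0^n)\le1$, the total variation distance is at most $1/2$, and the maximum risk is at least $|u|/4$.

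\subsection{The mixture}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ell=n^{-2/\Sigma}$ and $h=\ell^{\min(1,2s/\beta)}$. Then
\begin{equation}\label{eq:scales}
\ell\le h\le1,\qquad\ell^{2s}\le h^\beta,\qquad n^2\ell^{4s+p}h^{p_0}=1.
\end{equation}
Fix a set $\mathcal I$ of $p_0$ coordinates and a smooth function $g$, supported in $[-1,1]^{p_0}$, with $|g|\le g(0)=1$. Choose a smooth function $\phi$, supported in $(-1,1)^p$, such that $\sum_i\phi^2(\cdot-i)=1$, where $i$ runs over the integer lattice. It can be obtained by normalizing a bump function whose translates have no common zero. For independent random signs $\varsigma_i$ and a small constant $c_1>0$, put
\[\tau(x')=c_1\ell^sg\{(x'-x)_{\mathcal I}/h\},\qquad Z(x')=\sum_i\varsigma_i\phi(x'/\ell-i).\]
At each $x'$, the variable $Z$ is symmetric, bounded by $2^p$, and of variance one. Write $\E_\varsigma$ for expectation over the signs.

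\emph{Exact cancellation.} Define the nonrandom function
\[\omega=-\frac{\tau^2+\frac12\E_\varsigma H(\tau Z+\tau^2)}{\E_\varsigma\{ZH(\tau Z+\tau^2)\}}.\]
Regard the numerator and denominator as functions of the two arguments $\tau$ and $x'/\ell$. Both are smooth, and both are periodic in the second argument. Since $H(0)=0$ and $\E_\varsigma Z=0$, the numerator is $\tau^2$ times a smooth function. Since $\E_\varsigma Z^2=1$, the denominator is $\tau$ times a smooth function whose value at $\tau=0$ is $H'(0)\ne0$. For small $c_1$, it follows that $\omega=\tau\,\Omega(\tau,x'/\ell)$, where $\Omega$ is a fixed smooth function, periodic in its second argument. This also defines $\omega$ where $\tau=0$.

Under the alternative $P_\varsigma\in\mathcal R$, the outcome laws at $x'$ are
\[P_{\tau Z,\,1/2}\ \text{ in arm }0,\qquad P_{\tau Z+\tau^2,\,1/2+\omega Z}\ \text{ in arm }1.\]
By~\eqref{eq:shift}, the effect is $\theta=\gamma(\tau^2)$ for every choice of signs. In particular, $\theta(x)=\gamma(c_1^2\ell^{2s})$.

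In both arms, the parameters $(t,\alpha)$ satisfy $\E_\varsigma\alpha=1/2$ and $\E_\varsigma\{t+\alpha H(t)\}=0$. In arm~0 the second identity holds because $H$ is odd and $Z$ is symmetric. In arm~1 it is the definition of $\omega$. By~\eqref{eq:masses}, every conditional outcome probability has mean exactly $1/4$ over the signs.

\emph{Membership in the model.} Each outcome probability differs from $1/4$ by $\tau$ times a fixed smooth function of $(\tau,Z,x'/\ell)$, periodic in the last argument. Since $h\ge\ell$, the derivatives of this difference of order $k\le\lceil s\rceil$ are bounded by $Cc_1\ell^{s-k}$. The probabilities are therefore $(s,Cc_1)$-H\"older. So are the functions $\mu_a$, which are linear in them.

The function $\tau^2$ depends only on the coordinates in $\mathcal I$. By~\eqref{eq:scales}, its derivatives of order $k\le\lceil\beta\rceil$ are bounded by $Cc_1^2h^{\beta-k}$. The effect and its loss are fixed smooth functions of $\tau^2$. Hence $P_\varsigma\in\mathcal P$ when $c_1$ is small.

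\emph{Divergence.} Write $dP_\varsigma/dP_0=1+R_\varsigma$. Then $|R_\varsigma|\le C|\tau|$ and $\E_\varsigma R_\varsigma=0$ pointwise. Let $\overline P=\E_\varsigma P_\varsigma^n$, and let $\varsigma'$ be an independent copy of the signs. We have
\[1+\chi^2(\overline P,P_0^n)=\E_{\varsigma,\varsigma'}\Bigl(1+\int R_\varsigma R_{\varsigma'}\,dP_0\Bigr)^n\le\E_{\varsigma,\varsigma'}\exp\Bigl(n\sum_BW_B\Bigr),\]
where $B$ runs over the lattice cubes of side $\ell$ and $W_B=\int\1(X\in B)R_\varsigma R_{\varsigma'}\,dP_0$.

Each $W_B$ has mean zero and is bounded in absolute value by $Cc_1^2\ell^{2s+p}$. At most $Ch^{p_0}\ell^{-p}$ of them are not identically zero. Also, $W_B$ depends only on the signs at the vertices of $B$. Divide the cubes into $2^p$ classes according to the parities of their lattice coordinates. Cubes in one class share no vertex, so their variables $W_B$ are independent. H\"older's inequality across classes and Hoeffding's lemma within each class give
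\begin{equation}\label{eq:chi}
1+\chi^2(\overline P,P_0^n)\le\exp(Cc_1^4n^2\ell^{4s+p}h^{p_0})=\exp(Cc_1^4).
\end{equation}
This is at most $2$ for small $c_1$. The minimax risk is thus at least $c_1^2\ell^{2s}/4=c_1^2n^{-4s/\Sigma}/4$.

\emph{The oracle term.} Now take $h=n^{-1/(2\beta+p_0)}$ and $t(x')=c_1h^\beta g\{(x'-x)_{\mathcal I}/h\}$. Consider the single alternative with laws $P_{0,1/2}$ in arm~0 and $P_{t,1/2}$ in arm~1. Its effect is $\gamma(t)$. Because $s\le\beta$, it belongs to $\mathcal P$ for small $c_1$. The $\chi^2$ divergence of its $n$-fold product from $P_0^n$ is at most
\[\exp(Cc_1^2nh^{2\beta+p_0})-1=\exp(Cc_1^2)-1\le1.\]
The minimax risk is therefore at least $c_1n^{-\beta/(2\beta+p_0)}/4$, which completes part~1.

\emph{Part 2.} Use the same mixture with $\tau\equiv c_1r$ and $\ell=n^{-2/p}$. The effect is the constant $\gamma(c_1^2r^2)$, and for small $c_1$ all the laws belong to $\mathcal R_r$. There are at most $C\ell^{-p}$ cubes, and $|W_B|\le Cc_1^2r^2\ell^p$. The exponent in~\eqref{eq:chi} becomes $Cc_1^4r^4n^2\ell^p\le Cc_1^4$, so the minimax risk is at least $c_1^2r^2/4$.
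\end{proof}
\end{document}
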